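# Safely Reactive: Pure Exploration with Finite-Memory Recommendations under Unknown Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Pure exploration under unknown linear constraints ends by recommending a lottery over arms. When a constraint is tight, certifying a lottery as safe and $\epsilon$-optimal takes $\Omega(\epsilon^{-2})$ samples. Yet rewards and costs are still observed after deployment. For Gaussian bandits, we determine how much exploration is needed when the recommended policy may react to them with finite memory.

If the policy sees only the last arm and its feedback, the optimal sample complexity on every non-degenerate instance with a tight constraint is $\Theta(\epsilon^{-2/\kappa}\log(1/\delta))$. The integer $\kappa\ge2$ is a staircase function of one signal-to-noise ratio, and it jumps exactly at the largest zeros of the Hermite polynomials.

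With one more bit of memory and mixing time $R$, the dependence on $\epsilon$ becomes $\epsilon^{-\Theta(1/\sqrt{\log R})}$. No fixed amount of further memory improves this form. One algorithmic framework, STEER, attains both lower bounds without knowing the instance.

## 1. Introduction

In fixed-confidence pure exploration, an agent samples arms until it can make a recommendation that is correct with probability $1-\delta$. Under linear constraints, the best recommendation generally mixes several arms. If the constraints are unknown, the agent has to learn both which arms to mix and in what proportions. The first is a finite choice. The second is an estimation problem, and it dominates the cost as the tolerance shrinks.

**Motivation.** Suppose a trial recommends mixing an effective but toxic dose with a mild one, so that average toxicity just meets a threshold. A fixed lottery passes every estimation error on to all future patients. A clinician, however, sees the last patient's toxicity before treating the next. A rule that leaves the toxic dose sooner when it proves more toxic than expected corrects part of the error by itself. Such a rule keeps no running statistics and can be fixed when the trial ends.

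**Related Work.**

*Pure exploration under constraints.* Carlsson et al. (2024) treat known constraints. Lardy et al. (2025) identify the best arm under one unknown constraint. Das & Basu (2026) and Das, Azize & Basu (2026) identify mixtures under several unknown constraints. The last paper is our starting point: it shows that a tight constraint makes exact identification impossible, and then studies safe $\epsilon$-optimal answers. In all these works, the recommendation ignores later feedback.

*Finite-memory rules.* Finite-memory bandits go back to Robbins (1956); Berg et al. (2023) survey inference with limited memory. We borrow two ideas from this literature. Hellman & Cover (1970) substitute rare observations for memory, and Leighton & Rivest (1986) derive lower bounds from the Markov chain tree theorem. Rules that react to the last outcome are classical in trials (Zelen, 1969; Durham & Flournoy, 1994). With unbounded counters, virtual queues enforce average constraints (Neely, 2010). We know of no earlier bound on the exploration that finite-memory feedback saves in this problem.

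*Nonnegative estimation.* Jacob & Thiery (2015) rule out general nonnegative unbiased estimation from unbounded inputs. We need the smallest local *bias* for one Gaussian observation. Our use of quadrature and complex analysis is related to that of Wu & Yang (2020) and Polyanskiy & Wu (2020).

This leads to our question: *how many samples certify a safe and $\epsilon$-optimal policy that is allowed to react to what it observes?*

**Contributions.**

1. **A Hermite staircase (Theorems 1 and 3).** For policies that see only the last outcome, we find the optimal sample complexity up to instance-dependent constants. The result covers any number of arms and constraints, any positive definite covariance, and the jump points themselves. The rate is always $O(\epsilon^{-1})$, against $\Omega(\epsilon^{-2})$ for every algorithm that recommends a lottery.
2. **Samples versus mixing time (Theorems 2 and 3).** With any fixed memory of at least one extra bit, the sample complexity can be bounded uniformly in $\epsilon$ if and only if the allowed mixing time is $\exp(\Omega(\log^2(1/\epsilon)))$.
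3. **Algorithm design: STEER (Algorithm 1).** We construct policies attaining these rates explicitly, from Gaussian quadrature rules.

## 2. Problem Formulation

### 2.1. Gaussian Bandits with Linear Constraints

An instance is $\nu=(\nu_a)_{a\in[K]}$, where $\nu_a=(\mu_a,B_a)\in\mathbb R^{1+d}$. Pulling arm $a$ returns an independent reward-cost vector from $\mathcal N(\nu_a,\Sigma)$, with $\Sigma\succ0$ known. The safely optimal policy $p^\star(\nu)$ maximises $\mu^\top p$ over $p\in\triangle_K$ subject to $Bp\le0$. Writing $V$ for the optimal value, let

$$\Pi(\nu,\epsilon)\triangleq\{p\in\triangle_K: Bp\le0,\ \mu^\top p\ge V-\epsilon\}.$$

**Assumption 1 (Regular instance).** The optimum has support $S$ and tight constraints $J$, with $|J|=k\ge1$ and $|S|=k+1$. The vectors $(B_{J,a})_{a\in S}$ are affinely independent. There is $\lambda\in\mathbb R^J_{>0}$ such that $\Gamma_a\triangleq V-\mu_a+\lambda^\top B_{J,a}$ vanishes on $S$ and is positive elsewhere.

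This is the usual non-degeneracy of a linear program. It holds for almost every feasible instance with a tight constraint.

Let $\Sigma_J$ be the covariance of the tight costs, and put $b_a\triangleq\Sigma_J^{-1/2}B_{J,a}$. The simplex with vertices $(b_a)_{a\in S}$ has the origin in its interior. Our signal-to-noise ratio is

$$z\triangleq\operatorname{dist}\big(0,\ \partial\operatorname{conv}\{b_a:a\in S\}\big)>0.$$

### 2.2. Finite-Memory Recommendations

A *finite-state policy* $\phi$ has finitely many states, each labelled with an arm $a(s)$. In state $s$ it pulls $a(s)$, observes the feedback $y$, and moves to $s'$ with probability $\phi(s'\mid s,y)$.

Under each instance this is a Markov chain. Its transition graph does not depend on the instance, and we require it to be irreducible. A reducible chain would end up in a closed class, which is itself such a policy.

Let $\pi^\phi(\nu)\in\triangle_K$ be the stationary arm frequencies. The *mixing time* is the first time at which the chain is within total variation $1/4$ of stationarity from every state.

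We write $\Phi_M$ for the policies with at most $M$ states per arm. Policies in $\Phi_1$ are *reactive*: they see only the last arm and its feedback. Lotteries are the special case that ignores both. Policies in $\Phi_2$ keep one extra bit.

**Goal: Correct policies from few samples.** For $R\in[2,\infty]$, call $\phi$ *good for* $\nu$ if $\pi^\phi(\nu)\in\Pi(\nu,\epsilon)$ and its mixing time under $\nu$ is at most $R$.

A good policy is almost surely safe and $\epsilon$-optimal in long-run average. Summing the distances to stationarity also shows that its expected cumulative cost in each constraint is at most $4R\max_{j,a}|B_{j,a}|$ at every horizon.

**Definition 1 ($\delta$-correctness).** An algorithm with stopping time $\tau$ and output $\hat\phi\in\Phi_M$ is *$\delta$-correct for $(M,\epsilon,R)$* if, for every instance $\nu$,

$$\mathbb P_\nu(\tau<\infty,\ \hat\phi\text{ is not good for }\nu)\le\delta.$$

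Throughout, $\nu$ satisfies Assumption 1. The positive constants $c,C,\epsilon_0,\delta_0,R_0$ depend only on $\nu,\Sigma,M$, and $c,C$ may change between occurrences.

## 3. Fundamental Hardness of Identifying Finite-Memory Policies

### 3.1. The Positivity Barrier

To compensate for an error in a mean cost, a reactive policy needs switching probabilities that vary linearly with that mean. A switching probability is the expectation of a *nonnegative* function of a noisy observation. This limits how linear it can be.

Let $\zeta_m$ be the largest zero of the probabilists' Hermite polynomial $\mathrm{He}_m$. Thus $\zeta_1=0$, $\zeta_2=1$, $\zeta_3=\sqrt3$ and $\zeta_4\approx2.33$. Define

$$\kappa=\kappa(z)\triangleq\begin{cases}2m&\text{if }\zeta_m<z<\zeta_{m+1},\\ 2m+1&\text{if }z=\zeta_{m+1}.\end{cases}$$

**Lemma 1 (Least bias of a nonnegative estimator).** *Let $Z\sim\mathcal N(0,1)$ and $z>0$. As $h\to0$,*

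$$\inf_{\psi\ge0\text{ bounded}}\ \sup_{|t|\le h}\big|\mathbb E\psi(t+Z)-(z+t)\big|=\Theta(h^{\kappa(z)}).$$

The proof is in Appendix B.

### 3.2. Lower Bounds on Sample Complexity

**I. Reactive policies.**

**Theorem 1 (Lower bound for reactive policies).** *For $\epsilon\le\epsilon_0$ and $\delta\le\delta_0$, every algorithm that is $\delta$-correct for $(1,\epsilon,\infty)$ satisfies*

$$\mathbb E_\nu[\tau]\ge c\,\epsilon^{-2/\kappa(z)}\log(1/\delta).$$

*Proof Sketch.* The full proof is in Appendix C.

1. *Perturbation.* We move the vertices of the facet nearest to the origin, one at a time, along its normal.
2. *Rigidity.* Flow balance at the opposite vertex forces the transition probabilities into it to be nearly linear, however slowly the chain moves.
3. *Positivity.* A weighted average of these probabilities is a nonnegative estimator of $z+t$ with bias $O(\epsilon)$. So no policy is good throughout a neighbourhood of radius $C\epsilon^{1/\kappa}$.

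**Case study: One tight constraint.** Suppose the optimum mixes two arms with costs $B_1>0>B_2$ and cost variance $\sigma_c^2$. Then $z=\min\{B_1,-B_2\}/\sigma_c$. The first rates, which Theorem 3 attains, are as follows.

| $z$ | $(0,1)$ | $1$ | $(1,\sqrt3)$ | $\sqrt3$ | $(\sqrt3,\zeta_4)$ |
|---|---|---|---|---|---|
| $\mathbb E[\tau]/\log(1/\delta)$ | $\epsilon^{-1}$ | $\epsilon^{-2/3}$ | $\epsilon^{-1/2}$ | $\epsilon^{-2/5}$ | $\epsilon^{-1/3}$ |

The same table holds for any number of tight constraints, with $z$ as in Section 2.1. Correlations among tight costs affect the exponent through $z$, while reward-cost correlations do not. Since $\zeta_m\sim2\sqrt m$, the exponent behaves as $4/z^2$ for large $z$.

**II. Policies with more memory.**

**Theorem 2 (Lower bound under a mixing budget).** *Fix $M\ge1$. For $\epsilon\le\epsilon_0$, $\delta\le2^{-8}$ and $2\le R<\infty$, every algorithm that is $\delta$-correct for $(M,\epsilon,R)$ satisfies*

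$$\mathbb E_\nu[\tau]\ge\Big(c\,\epsilon^{-c/\sqrt{\log R}}-1\Big)\log(1/\delta).$$

*Proof Sketch.* We raise one tight cost on all arms. The stationary cost is a ratio of entire functions of the shift, and their growth is controlled by $\sqrt{\log R}$. This cost is nearly zero wherever the policy is good, but a large shift makes every policy unsafe. Interpolation turns these two facts into a bound on the length of the good region. The full proof is in Appendix D.

**Consequences.** The same argument shows that no finite memory permits exact identification, which extends the instability result of Das, Azize & Basu (2026). Both theorems use correctness only near $\nu$. They therefore also hold on bounded parameter domains with $\nu$ in the interior.

## 4. Algorithm Design: STEER

STEER has three components:

1. A **sampling rule** pulls the arms uniformly in phases.
2. A **recommendation rule** builds a finite list of policies from the current estimate.
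3. A **stopping rule** accepts a policy that is good throughout a confidence region.

### 4.1. Building Policies from Quadrature Rules

Let $\hat\nu$ be a regular estimate, with sets $S,J$ and multiplier $\hat\lambda$. Add the safety margin $\theta\triangleq\epsilon/(4\|\hat\lambda\|_1)$ and set

$$\hat b_a\triangleq\Sigma_J^{-1/2}(\hat B_{J,a}+\theta\mathbf 1),\qquad a\in S.$$

Suppose this simplex has the origin in its interior. Let $\beta_e$, for $e\in S$, be its barycentric coordinates, and put $\hat p_e\triangleq\beta_e(0)$. Define linear forms

$$\ell_e(x)\triangleq\hat p_e-\beta_e(x)=\frac{\hat p_e}{z_e}\langle u_e,x\rangle .$$

Here $u_e$ is a unit vector, and $z_e$ is the distance from the origin to the hyperplane of the facet opposite $e$. Let $\hat z\triangleq\min_e z_e$.

After pulling $a$ and observing the cost vector $\mathbf c$, our policies compute the residual $Y\triangleq\Sigma_J^{-1/2}(\mathbf c_J-\hat B_{J,a})$. We describe a policy by bounded *weights* on its moves. A move has probability $\gamma$ times its weight, and otherwise the state is unchanged. The constant $\gamma$ is the largest one that keeps the probability of moving at most $1/2$ for every state and every $Y$.

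**Reactive policies.** For an integer $m\ge1$ and $r\in(0,1)$ with $r\hat z>\zeta_m$, the move $a\to e$, for $e\neq a$, has weight

$$\frac{\hat p_e}{z_e}\Big[z_e-\hat z+\psi_{m,\hat z,r}(\langle u_e,Y\rangle)\Big].\tag{1}$$

The function $\psi_{m,\hat z,r}$ is a positive combination of at most $m$ Gaussian bumps, given in Equation (4).

**One-bit policies.** Fix $n\ge2$. Let $X,X'\in\mathbb R^k$ be independent vectors whose coordinates are independent and follow the $n$-point Gauss–Hermite law. Let $x_\circ$ be a most likely value of $X$, with probability $w_\circ\ge n^{-k}$. Put

$$\sigma\triangleq\frac{\hat z}{4\sqrt{kn}},\qquad \chi_v(y)\triangleq2^{k/2}\exp\big(|v|^2-|y-2v|^2/2\big).$$

The states are $S\times\{0,1\}$. With expectations taken over $X,X'$ only, the weights are

$$\begin{aligned}
(a,0)\to(a,1)&:\quad \mathbb E\big[\chi_{X/\sigma}(Y)\,\mathbb 1\{X\ne x_\circ\}\big],\\
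(a,1)\to(a,0)&:\quad w_\circ\,\chi_{x_\circ/\sigma}(Y),\\
(a,0)\to(e,0)&:\quad \mathbb E\big[\ell_e(\hat b_a+\sigma X)\,\chi_{(X-x_\circ)/\sigma+X'/\sqrt2}(Y)\big]\qquad(e\ne a).
\end{aligned}\tag{2}$$

These are positive because $|\sigma X|\le\hat z/2$. The extra state lets the policy linger on an arm. Effective switching rates then become *ratios* of expectations, to which Lemma 1 does not apply.

### 4.2. Sampling and Stopping

Let $\mathbb B(\nu,h)\triangleq\{\nu':\max_a\|\nu'_a-\nu_a\|_{\Sigma^{-1}}\le h\}$. Set $i_0=0$ and $i_j=\lceil\log_2(1/\epsilon)/j\rceil$ for $j\ge1$, and define

$$\delta_i\triangleq\frac\delta6\sum_{j\ge0}2^{-j-|i-i_j|},\qquad N_i\triangleq\Big\lceil4^i\big(2(d+1)+3\log(K/\delta_i)\big)\Big\rceil .$$

This schedule reserves confidence for the phase at which each possible exponent would stop.

> **Algorithm 1: STEER (Safe Tracking by Explore-thEn-React)**
>
> **Input:** $M,\epsilon,R,\delta$, with $R<\infty$ if $M\ge2$.
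>
> For $i=1,2,\dots$:
> 1. Pull every arm $N_i$ fresh times. Let $\hat\nu$ be the empirical means.
> 2. If $M=1$, list the policies (1) with $r=1-2^{-l}$ and $1\le m,l\le i$. Otherwise, list the policies (2) with $2\le n\le\sqrt{\log R}$. Omit any that are undefined.
> 3. If a listed policy is good for every $\nu'\in\mathbb B(\hat\nu,2^{-i})$, stop and recommend it.

### 4.3. Rate Optimality of STEER

**Theorem 3 (Matching upper bounds).** *STEER is $\delta$-correct. For $\epsilon\le\epsilon_0$ and $\delta\le1/8$:*

*(a) If $M=1$ and $R=\infty$, then*
$$\mathbb E_\nu[\tau]\le C\epsilon^{-2/\kappa(z)}\log(1/\delta).$$
*If $z\notin\{\zeta_2,\zeta_3,\dots\}$, the same bound holds for every $R\ge R_0$.*

*(b) If $M\ge2$ and $R_0\le R<\infty$, then*
$$\mathbb E_\nu[\tau]\le C\epsilon^{-C/\sqrt{\log R}}\log(1/\delta).$$

The proof is in Appendix E. Away from the jump points, the reactive rate thus needs only a mixing time independent of $\epsilon$. With an extra bit and $R=1/\epsilon$, the optimal cost is $\exp(\Theta(\sqrt{\log(1/\epsilon)}))\log(1/\delta)$.

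## 5. Discussions, Limitations, and Future Works

The $\epsilon^{-2}$ cost of a tight unknown constraint comes from requiring the answer to be a lottery. Reacting to one observation reduces it to $\epsilon^{-1}$ or less. After one more bit, the limiting resource is mixing time.

These gains require cost feedback at deployment. Safety holds on average over time, and not conditionally on the past at each step. Our constants are not sharp, including those in the exponents of Theorems 2 and 3(b). The stopping test is a deterministic check over a compact set, and we do not claim that it runs in polynomial time.

The staircase is specific to Gaussian noise. With binary costs, for example, a reactive switching probability is affine and nonnegative in the mean, so it cannot be proportional to the signed distance from an interior threshold. Other noise laws, degenerate instances and linear bandits remain open.

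## References

Berg, T., Ordentlich, O., and Shayevitz, O. Statistical inference with limited memory: A survey. arXiv:2312.15225, 2023.

Carlsson, E., Basu, D., Johansson, F., and Dubhashi, D. Pure exploration in bandits with linear constraints. *AISTATS*, 2024.

Das, U., Azize, A., and Basu, D. Safely optimal: Pure exploration in bandits with unknown linear constraints. *ICML Workshop on Hypothesis Testing*, 2026. Extended version: arXiv:2612.41198.

Das, U. and Basu, D. Learning to explore with Lagrangians for bandits under unknown linear constraints. *AISTATS*, 2026.

Durham, S. D. and Flournoy, N. Random walks for quantile estimation. *Statistical Decision Theory and Related Topics V*, 1994.

Golub, G. H. and Welsch, J. H. Calculation of Gauss quadrature rules. *Mathematics of Computation*, 1969.

Hellman, M. E. and Cover, T. M. Learning with finite memory. *Annals of Mathematical Statistics*, 1970.

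Jacob, P. E. and Thiery, A. H. On nonnegative unbiased estimators. *Annals of Statistics*, 2015.

Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

Lardy, T., Katsimerou, C., and Koolen, W. M. Constrained best arm identification. *NeurIPS*, 2025.

Leighton, F. T. and Rivest, R. L. Estimating a probability using finite memory. *IEEE Transactions on Information Theory*, 1986.

Neely, M. J. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

Polyanskiy, Y. and Wu, Y. Note on approximating the Laplace transform of a Gaussian on a complex disk. arXiv:2008.13372, 2020.

Robbins, H. A sequential decision problem with a finite memory. *PNAS*, 1956.

Szegő, G. *Orthogonal Polynomials*. AMS, 4th edition, 1975.

Wu, Y. and Yang, P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

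Zelen, M. Play the winner rule and the controlled clinical trial. *JASA*, 1969.

# Appendix

## A. Notations and Auxiliary Results

We write $|\cdot|$ for the Euclidean norm, $Z$ for a standard normal variable, and $\varphi_v$ for the $\mathcal N(0,v)$ density.

**Fact 1 (Gauss–Hermite law; Szegő, 1975).** There is a symmetric random variable $X_n$, whose support is the set of $n$ zeros of $\mathrm{He}_n$, with the same moments as $Z$ up to order $2n-1$. The sequence $\zeta_n$ increases strictly to infinity, and $\zeta_n\le2\sqrt n$.

**Fact 2 (Markov chain tree theorem; see Leighton & Rivest, 1986).** Let $P$ be an irreducible stochastic matrix. Let $T_s$ be the sum, over spanning trees directed towards $s$, of the product of the entries of $P$ along the edges. The stationary law is proportional to $(T_s)_s$.

By the matrix-tree theorem, $T_s$ is also the principal minor of $I-P$ omitting $s$. Hence $\sum_sT_s=\prod(1-\xi)$, where $\xi$ runs over the eigenvalues of $P$ other than $1$, with multiplicity.

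**Fact 3 (Change of measure).** If an algorithm is $\delta$-correct, $\mathbb E_\nu\tau<\infty$ and $\nu'\in\mathbb B(\nu,h)$, then

$$\mathbb P_\nu(\hat\phi\text{ is not good for }\nu')\le\frac{h^2\,\mathbb E_\nu[\tau]/2+\log2}{\log(1/\delta)}.$$

Indeed, the data-processing inequality of Kaufmann et al. (2016, Lemma 1) gives $\mathrm{kl}(\mathbb P_\nu(E),\mathbb P_{\nu'}(E))\le h^2\mathbb E_\nu[\tau]/2$ for events $E$ determined at stopping. Now use $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$.

**Fact 4 (One-dimensional slices).** If $\|w\|_{\Sigma^{-1}}=1$, a sample from $\mathcal N(\nu_a+tw,\Sigma)$ has the law of $\nu_a+(t+Z)w+W$, where $W\sim\mathcal N(0,\Sigma-ww^\top)$ is independent of $Z$. Averaging over $W$, each transition probability out of a state labelled $a$ takes the form $\mathbb E\psi_{ss'}(t+Z)$, with $\psi_{ss'}\ge0$ and $\sum_{s'}\psi_{ss'}=1$.

**Lemma 2 (Local structure of correct answers).** *There is a neighbourhood $U$ of $\nu$ in which all instances are regular with the same $S,J$. For $\epsilon\le\epsilon_0$ and $\nu',\hat\nu\in U$:*

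*(a) If $p\in\Pi(\nu',\epsilon)$, then $|B'_Jp|+|p-p^\star(\nu')|\le C\epsilon$.*

*(b) If $p\in\triangle_K$ is supported on $S$ and $\|B'_Jp+\theta\mathbf 1\|_\infty\le\theta$, where $\theta=\epsilon/(4\|\hat\lambda\|_1)$, then $p\in\Pi(\nu',\epsilon)$.*

*Proof.* The matrix with columns $(B_{J,a},1)$, $a\in S$, is invertible. So the associated primal and dual solutions vary continuously. On a small $U$, all strict inequalities of Assumption 1 hold uniformly and $\|\lambda'\|_1\le2\|\hat\lambda\|_1$. For every $p\in\triangle_K$,

$$V'-\mu'^\top p=\sum_{a\notin S}\Gamma'_ap_a-\lambda'^\top B'_Jp .$$

In (a), every term on the right is nonnegative. Hence $B'_Jp$ and the mass outside $S$ are $O(\epsilon)$, and invertibility gives the claim.

In (b), the constraints in $J$ hold, and the gap is at most $2\theta\|\lambda'\|_1\le\epsilon$. Invertibility gives $|p-p^\star(\nu')|\le C\epsilon$, so the other constraints hold too. ∎

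## B. Proof of Lemma 1

Let $m$ satisfy $\zeta_m<z\le\zeta_{m+1}$, and write $\zeta=\zeta_{m+1}$.

**Step 1: Lower bound.** We show that for each $h\le1$ there is a set $T_h\subset[-h,h]$ of $2m+1$ points such that every bounded $\psi\ge0$ satisfies

$$\max_{t\in T_h}|\mathbb E\psi(t+Z)-z-t|\ge c\,h^{2m}(\zeta-z+h)\ge c\,h^\kappa.\tag{3}$$

The polynomial $P(x)=\mathrm{He}_{m+1}(x)/(x+\zeta)$ has degree $m$. Orthogonality gives $\mathbb E[(Z+\zeta)P(Z)^2]=0$.

Let $\Delta=\vartheta h$, with $\vartheta\le1/m$ a small constant, and put $P_\Delta(x)=P((e^{\Delta x}-1)/\Delta)$. Then

$$P_\Delta(x)^2=\sum_{j=0}^{2m}a_je^{j\Delta x},\qquad\sum_j|a_j|\le C\Delta^{-2m},\qquad|P_\Delta(x)-P(x)|\le C\Delta e^{C|x|}.$$

Take $T_h=\{-h+j\Delta:0\le j\le2m\}$. For any $f$ of at most linear growth, the Gaussian shift formula gives

$$\mathbb E[f(Z-h)P_\Delta(Z)^2]=\sum_ja_je^{j^2\Delta^2/2}\,\mathbb Ef(Z-h+j\Delta).$$

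For $f=\psi$, the left side is nonnegative. For $f(x)=z+x$, it equals $-(\zeta-z+h)\mathbb E[P(Z)^2]+O(\Delta)$, which is at most $-c(\zeta-z+h)$ when $\vartheta$ is small. Subtracting the two identities proves (3).

**Step 2: A positive quadrature rule.** For $y>\zeta_m$, let $L_y(f)=\mathbb E[(y+Z)f(Z)]$. If $f\ne0$ has degree below $m$, Fact 1 gives

$$L_y(f^2)=\mathbb E[(y+X_m)f(X_m)^2]>0.$$

So $\langle f,g\rangle=L_y(fg)$ is an inner product on these polynomials. As in Golub & Welsch (1969), define a self-adjoint operator by $\langle Af,g\rangle=L_y(xfg)$. Let $\rho_y$ be its spectral measure at the vector $1$.

Since $A^i1=x^i$ for $i<m$, we have $\langle A^j1,1\rangle=L_y(x^j)$ for $j\le2m-1$. Thus $\rho_y$ is a positive measure with at most $m$ atoms that agrees with $L_y$ up to degree $2m-1$. Its moments are smooth in $y$, and its support is bounded locally uniformly in $y$.

At $y=\zeta$, the measure $f\mapsto\mathbb E[(\zeta+X_{m+1})f(X_{m+1})]$ has $m$ atoms and agrees with $L_\zeta$ up to degree $2m$. Its difference from $\rho_\zeta$ has at most $2m$ atoms and vanishing moments of orders $0,\dots,2m-1$, so it is zero. Therefore $\int\mathrm{He}_{2m}\,d\rho_\zeta=L_\zeta(\mathrm{He}_{2m})=0$.

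Now expand $e^{tx-t^2/2}=\sum_j\mathrm{He}_j(x)t^j/j!$. The value $L_y(\mathrm{He}_j)$ is $y$ for $j=0$, is $1$ for $j=1$, and is $0$ otherwise. Hence

$$G_y(t)\triangleq\int e^{tx-t^2/2}\,\rho_y(dx)=y+t+O\big((|y-\zeta|+|t|)\,t^{2m}\big),$$

uniformly for $|t|\le1$ and $y$ in compact subsets of $(\zeta_m,\infty)$.

**Step 3: Smoothing.** For $r\in(0,1)$ with $ry>\zeta_m$, define

$$\psi_{m,y,r}(x)\triangleq\frac1r\int\frac{\varphi_{1-r^2}(x-r\xi)}{\varphi_1(x)}\,\rho_{ry}(d\xi).\tag{4}$$

This function is positive. It is bounded because $1-r^2<1$, and for fixed $r$ the bound is locally uniform in $y$. Direct integration gives $\mathbb E\psi_{m,y,r}(t+Z)=G_{ry}(rt)/r$. Therefore

$$|\mathbb E\psi_{m,y,r}(t+Z)-y-t|\le C(|ry-\zeta|+|t|)\,t^{2m},\tag{5}$$

uniformly for $|t|\le1$ and $ry$ in compact subsets of $(\zeta_m,\infty)$.

To finish, take $y=z$. Use a fixed $r$ if $z<\zeta$, and $r=1-h$ if $z=\zeta$. ∎

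## C. Proof of Theorem 1

**Step 1: Alternative instances.** Let $zu$, with $|u|=1$, be a nearest boundary point of the simplex $\operatorname{conv}\{b_a:a\in S\}$. The ball of radius $z$ about the origin lies in the simplex and has a unique tangent hyperplane at $zu$. So $zu$ lies in the relative interior of one facet, say the one opposite arm $o$:

$$zu=\sum_{a\in S\setminus\{o\}}\alpha_ab_a,\qquad\alpha_a>0,\qquad\sum_a\alpha_a=1.$$

Put $w=\Sigma_{\cdot,J}\Sigma_J^{-1/2}u$, so that $\|w\|_{\Sigma^{-1}}=1$. Let $\nu^{a,t}$ be $\nu$ with $\nu_a$ replaced by $\nu_a+tw$. This replaces $b_a$ by $b_a+tu$.

Let $\mathcal F_h$ consist of $\nu$ and all $\nu^{a,t}$ with $a\in S\setminus\{o\}$ and $t\in T_h$. Take $h$ small enough that $\mathcal F_h\subset U$. We claim that if a reactive policy is good for all of $\mathcal F_h$, then $\epsilon\ge ch^\kappa$.

**Step 2: Flow balance.** By Lemma 2(a), every arm of $S$ is a state of such a policy. Watch the chain only at its visits to $S$. The stationary law of the watched chain is the normalised restriction of the original one. For each instance in $\mathcal F_h$, it is within $C\epsilon$ of that instance's optimum. In particular, its entries are at least $c$.

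Under $\nu$, let $q_e$ be the watched transition probability from $e\ne o$ to $o$. Let $-q_o$ be the watched probability of leaving $o$. Put $Q=\max_{e\in S}|q_e|$, which is positive by irreducibility. With $\pi$ the watched stationary law, balance at $o$ reads

$$\sum_{e\in S}\pi_eq_e=0.$$

It follows that $\max_{e\ne o}q_e\ge cQ$.

By affine independence, there is an affine function $\ell(x)=\ell_0+\langle g,x\rangle$ with $\ell(b_e)=q_e$ for all $e\in S$, and $|g|\le CQ$. Since $|\sum_e\pi_eb_e|\le C\epsilon$, balance gives $|\ell_0|\le C\epsilon Q$.

Under $\nu^{a,t}$, only row $a$ of the watched chain changes. Write $q_a(t)$ for its new probability of moving to $o$. This is a nonnegative combination of the original transition probabilities out of $a$, with coefficients independent of $t$. By Fact 4, $q_a(t)=\mathbb E\psi_a(t+Z)$ for some bounded $\psi_a\ge0$.

The new stationary law $\pi'$ satisfies

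$$\sum_e\pi'_eb_e=-\pi'_atu+O(\epsilon),\qquad\pi'_a\,(q_a(t)-q_a)=-\ell\Big(\sum_e\pi'_eb_e\Big).$$

Hence $q_a(t)=q_a+t\langle g,u\rangle+O(\epsilon Q)$ for all $t\in T_h$.

**Step 3: A nonnegative estimator.** We have $z\langle g,u\rangle=\sum_a\alpha_aq_a-\ell_0\ge cQ$ for small $\epsilon$. Averaging the last estimate of Step 2 with the weights $\alpha_a$ gives

$$\frac{1}{\langle g,u\rangle}\sum_a\alpha_a\,\mathbb E\psi_a(t+Z)=z+t+O(\epsilon),\qquad t\in T_h.$$

The implied constant does not depend on the policy. Equation (3) proves the claim.

**Step 4: Conclusion.** Choose $h=C\epsilon^{1/\kappa}$ with $C$ large. Then no reactive policy is good for all of $\mathcal F_h$, a set of at most $N=k(2m+1)+1$ instances. We may assume $\mathbb E_\nu\tau<\infty$. Summing Fact 3 over $\mathcal F_h$ gives

$$h^2\,\mathbb E_\nu[\tau]/2+\log2\ge\log(1/\delta)/N.$$

For $\delta\le4^{-N}$, we obtain $\mathbb E_\nu\tau\ge\log(1/\delta)/(Nh^2)$. ∎

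## D. Proof of Theorem 2

Fix $j\in J$, and let $\sigma_j^2$ be the variance of cost $j$. Put $w=\Sigma_{\cdot,j}/\sigma_j$, so that $\|w\|_{\Sigma^{-1}}=1$. Let $\nu^t$ shift *every* arm by $tw$. This raises every mean cost $B_{j,a}$ by $t\sigma_j$. Choose $h_0\le1$ with $\mathbb B(\nu,h_0)\subset U$.

**Claim.** *Let $h\le h_0$. Suppose $\phi\in\Phi_M$ is good for $\nu$, and is good for $\nu^t$ for all $t$ in a set $E\subset[0,h]$ of measure at least $h/2$. Then $h\le C_1\epsilon^{c_1/\sqrt{\log R}}$, for constants $c_1,C_1$.*

**Step 1: Mixing bounds the tree weights.** Let $N\le MK$ be the number of states. Let $\xi\ne1$ be an eigenvalue of the transition matrix $P$ under $\nu$. A corresponding right eigenvector $v$ has stationary mean zero. At the mixing time $t_{\rm mix}\le R$, we therefore have $\|P^{t_{\rm mix}}v\|_\infty\le\|v\|_\infty/2$.

Thus $|1-\xi|\ge1-2^{-1/R}\ge1/(2R)$. Writing $T_s(t)$ for the tree weights under $\nu^t$, Fact 2 gives $\sum_sT_s(0)\ge(2R)^{-N}$.

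**Step 2: An entire function.** Let $\mathbf Z$ have one independent standard normal coordinate per state, and let $G\sim\mathcal N(0,N)$ be their sum. A tree uses at most one transition out of each state. By Fact 4, there are functions $0\le\Psi_s\le1$ such that

$$T_s(t)=\mathbb E\Psi_s(\mathbf Z+t\mathbf 1)=e^{-Nt^2/2}\,\mathbb E[\Psi_s(\mathbf Z)e^{tG}].$$

Define the entire functions $\tilde T_s(t)=\mathbb E[\Psi_s(\mathbf Z)e^{tG}]/\sum_{s'}T_{s'}(0)$. Their sum is $\tilde{\mathbb E}e^{tG}$, under a probability measure whose density is at most $N(2R)^N\le e^L$, where $L=C\log R\ge1$.

For real $t$, Hölder's inequality with exponent $\sqrt L$ gives

$$\tilde{\mathbb E}e^{tG}\le\big(e^L\,\mathbb Ee^{\sqrt L\,tG}\big)^{1/\sqrt L}=\exp\big(\sqrt L\,(1+Nt^2/2)\big).$$

Cauchy–Schwarz also gives $\tilde{\mathbb E}e^{tG}\ge1/\tilde{\mathbb E}e^{-tG}$. For complex $t$, we have $|\tilde T_s(t)|\le\tilde T_s(\operatorname{Re}t)$.

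Now put

$$f(t)=\sum_s\tilde T_s(t)\,(B_{j,a(s)}+t\sigma_j).$$

For real $t$, this is $\tilde{\mathbb E}e^{tG}$ times the stationary cost $j$ under $\nu^t$. That cost is $O(\epsilon)$ on $E$, by Lemma 2(a). It is at least $1$ at $t_*=(1+\max_a|B_{j,a}|)/\sigma_j$. So, with $\varrho=2t_*+3$ and $A=e^{C\sqrt{\log R}}$,

$$|f|\le A\ \text{ on }\{|t|\le\varrho\},\qquad|f|\le A\epsilon\ \text{ on }E,\qquad f(t_*)\ge1/A.$$

**Step 3: Interpolation.** Let $n=\lceil\log_2(4A^2)\rceil\le C\sqrt{\log R}$. The set $E$ contains points $t_1<\dots<t_n$ spaced at least $h/(4n)$ apart. Otherwise, fewer than $n$ intervals of length $h/(2n)$ would cover it.

Let $I$ be the polynomial of degree below $n$ interpolating $f$ at these points. Lagrange's formula gives

$$|I(t_*)|\le A\epsilon\sum_{i=1}^n\frac{(4n(t_*+1)/h)^{n-1}}{(i-1)!\,(n-i)!}\le A\epsilon\,(C/h)^n.$$

Hermite's remainder formula gives

$$|f(t_*)-I(t_*)|=\frac1{2\pi}\left|\oint_{|x|=\varrho}\frac{f(x)}{x-t_*}\prod_{i=1}^n\frac{t_*-t_i}{x-t_i}\,dx\right|\le2A\,2^{-n}\le\frac1{2A}.$$

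Hence $1\le2A^2\epsilon(C/h)^n\le\epsilon(2C/h)^n$. So $h\le2C\epsilon^{1/n}$, which proves the claim.

**Step 4: Conclusion.** Take $h=2C_1\epsilon^{c_1/\sqrt{\log R}}$. If $h>h_0$, the bound in the theorem is negative for a small enough $c$.

Otherwise, suppose $h^2\mathbb E_\nu\tau\le\frac14\log(1/\delta)$. By Fact 3, for each $t\in[0,h]$ the output fails to be good for $\nu^t$ with $\mathbb P_\nu$-probability at most $1/4$. By Fubini's theorem and Markov's inequality, it is good on at least half of $[0,h]$ with probability at least $1/2$. It is also good for $\nu$ with probability at least $3/4$.

Both events occur together with positive probability, contradicting the claim. Thus $\mathbb E_\nu\tau\ge\log(1/\delta)/(4h^2)$. ∎

**Exact identification.** For any finite-state policy, $f$ is entire and $f(t_*)>0$, with no assumption on mixing. So the policy is exactly optimal for only finitely many $t\in[0,h_0]$. The laws of an algorithm's output under $\nu$ and $\nu^t$ are mutually absolutely continuous on $\{\tau<\infty\}$. By Fubini's theorem, for almost every such $t$, the algorithm stops with an exactly optimal policy with $\mathbb P_{\nu^t}$-probability zero.

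**Lotteries.** A lottery $p\in\Pi(\nu,\epsilon)$ has $(Bp)_j\ge-C\epsilon$, so it is unsafe under $\nu^t$ for $t=2C\epsilon/\sigma_j$. For small $\delta$, Fact 3 then gives the bound $\Omega(\epsilon^{-2}\log(1/\delta))$ quoted in the introduction.

## E. Proof of Theorem 3

**Step 1: Correctness.** We use the standard bound $\mathbb P(\chi^2_{d+1}\ge2(d+1)+3x)\le e^{-x}$. It shows that, in phase $i$, the event $\mathcal G_i=\{\nu\in\mathbb B(\hat\nu,2^{-i})\}$ fails with conditional probability at most $\delta_i$. A policy accepted on $\mathcal G_i$ is good, and $\sum_i\delta_i\le\delta$. This argument holds for every instance.

For Steps 2–4, let $h=2^{-i}$ be small, assume $\mathcal G_i$, and take any $\nu'\in\mathbb B(\hat\nu,h)$. For $\epsilon\le\epsilon_0$, the simplex of Section 4.1 is well defined, and its vertices are within $C(h+\epsilon)$ of the $b_a$. In particular, $\hat p_e\ge c$ and $|\hat z-z|\le C(h+\epsilon)$.

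Under $\nu'$, the residual of arm $a$ is $Y\sim\mathcal N(D_a,I_k)$, where

$$|D_a|\le h,\qquad\hat b_a+D_a=\Sigma_J^{-1/2}(B'_{J,a}+\theta\mathbf 1).$$

**Step 2: Nearly linear flows suffice.** Consider a policy using the arms $S$, with stationary frequencies $\pi$ under $\nu'$. Suppose its stationary flow from arm $a$ to arm $e\ne a$ is a common positive constant times $\pi_aQ_{ae}$, where

$$|Q_{ae}-\ell_e(\hat b_a+D_a)|\le\eta.\tag{6}$$

We show that $\eta\le c\epsilon$ implies $\pi\in\Pi(\nu',\epsilon)$.

Put $Q_{aa}=-\sum_{e\ne a}Q_{ae}$. Since $\sum_e\ell_e=0$, the bound (6) also holds on the diagonal, with $k\eta$ in place of $\eta$. Flow balance says $\sum_a\pi_aQ_{ae}=0$ for every $e$. So the vector $x=\sum_a\pi_a(\hat b_a+D_a)$ satisfies $|\ell_e(x)|\le k\eta$ for every $e$.

By the definition of barycentric coordinates, $x=-\sum_e\ell_e(x)\hat b_e$. Therefore

$$|B'_J\pi+\theta\mathbf 1|=|\Sigma_J^{1/2}x|\le C\eta,$$

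and Lemma 2(b) applies.

**Step 3: Reactive policies.** Let $m$ satisfy $\zeta_m<z\le\zeta_{m+1}$, and let $Q_{ae}$ be the expectation of (1). For $a\ne e$,

$$\ell_e(\hat b_a+D_a)=\frac{\hat p_e}{z_e}\big(z_e+\langle u_e,D_a\rangle\big).$$

Thus (5) gives (6) with $\eta=C(|r\hat z-\zeta_{m+1}|+h)h^{2m}$.

*Case $z<\zeta_{m+1}$.* Fix $r=1-2^{-l}$ with $rz>\zeta_m$. Then $\eta\le Ch^{2m}$. Moreover $\gamma\ge c$ and $Q_{ae}\ge c$, so every transition probability is at least $c$. The mixing time is therefore at most a constant $R_0$.

*Case $z=\zeta_{m+1}$.* Take $r=1-h$. Then $\eta\le C(h+\epsilon)h^{2m}$.

In both cases, STEER stops on $\mathcal G_i$ whenever $2^{-i}\le c\,\epsilon^{1/\kappa}$.

**Step 4: One-bit policies.** Write $D=D_a$, $\Lambda_n(x)=\mathbb Ee^{xX_n}$ and $\Lambda(v)=\prod_{j=1}^k\Lambda_n(v_j)$. A Gaussian integral gives

$$\mathbb E\chi_v(Y)=e^{\langle v,D\rangle-|D|^2/4}.$$

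Balance at state $(a,1)$ shows that state $(a,0)$ has stationary mass

$$\pi_a\,w_\circ\,e^{\langle x_\circ,D\rangle/\sigma}\big/\Lambda(D/\sigma).$$

By (2), the flow from arm $a$ to arm $e$ is then $\gamma w_\circ\pi_aQ_{ae}$, where

$$Q_{ae}=e^{-|D|^2/4}\Lambda(D/\sqrt2)\ \ell_e\big(\hat b_a+\sigma\,(\nabla\log\Lambda)(D/\sigma)\big).\tag{7}$$

By Fact 1, the entire function $H(x)=\Lambda_n'(x)-x\Lambda_n(x)$ vanishes to order at least $2n-1$ at zero. On the circle $|x|=\sqrt n$, it is bounded by $3\sqrt n\,e^{2n}$. The Schwarz lemma gives

$$|H(x)|\le3\sqrt n\,e^{2n}\,(|x|/\sqrt n)^{2n-1}\qquad(|x|\le\sqrt n).$$

We have $\Lambda_n\ge1$ on the real line, and $\sigma\sqrt n=\hat z/(4\sqrt k)$. For $h\le c$, it follows that

$$|\sigma\,(\nabla\log\Lambda)(D/\sigma)-D|\le(Ch)^n.$$

Likewise, $e^{-x^2/2}\Lambda_n(x)-1$ vanishes to order at least $2n$, and it is bounded by $1+e^{1/2+2\sqrt n}$ on the unit circle. Hence

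$$\big|e^{-|D|^2/4}\Lambda(D/\sqrt2)-1\big|\le(Ch)^n.$$

Substituting into (7) proves (6) with $\eta=(Ch)^n$, where $C$ is independent of $n$.

It remains to bound the mixing time. Every subscript $v$ of $\chi_v$ in (2) has $|v|\le Cn$, so $\gamma\ge e^{-Cn^2}$. The moves $(a,1)\to(a,0)$ and $(a,0)\to(e,0)$ therefore have probability at least $e^{-Cn^2}$. Every state holds with probability at least $1/2$.

So a fixed state $(e,0)$ is reached from anywhere in exactly two steps with probability at least $e^{-Cn^2}$. By Doeblin's coupling, the mixing time is at most $e^{Cn^2}$.

Choose $n=\lfloor c\sqrt{\log R}\rfloor$ with $c\le1$ small. For $R\ge R_0$, we have $n\ge2$ and mixing time at most $R$. Thus STEER stops on $\mathcal G_i$ whenever $2^{-i}\le c\,\epsilon^{1/n}$.

**Step 5: Expected sample complexity.** Suppose STEER stops on $\mathcal G_i$ for every $i\ge i^*$. The phases use fresh samples and $\delta_i\le1/8$, so phase $i$ is reached with probability at most $8^{-(i-i^*)_+}$. For any fixed $j$,

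$$KN_i\le C4^i(1+|i-i_j|)\log(1/\delta).$$

Summing over the phases gives

$$\mathbb E_\nu\tau\le C4^{i^*}(1+|i^*-i_j|)\log(1/\delta).$$

For (a), Step 3 allows $i^*=i_\kappa+\lceil C\rceil$. Taking $j=\kappa$ gives $C\epsilon^{-2/\kappa}\log(1/\delta)$.

For (b), Step 4 allows $2^{i^*}\le C\epsilon^{-1/n}$. Taking $j=0$ and using $1+i^*\le2^{i^*}$ gives

$$\mathbb E_\nu\tau\le C\epsilon^{-3/n}\log(1/\delta)\le C\epsilon^{-C/\sqrt{\log R}}\log(1/\delta).\qquad∎$$
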